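# Cutoff and Randomized Equilibria of a Large Competing Portfolio Market with a Polyvariant Profit Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A market is considered in which $m\ge2$ buyers search the same $N$ share packages in independent random orders, without observing one another. Each wants to be the first to choose a package that is best in one of $r\ge2$ independent rankings. The limiting game ($N\to\infty$, no inspection fee) is shown to have an equilibrium in cutoff rules if and only if $m=2$ or $(m,r)$ is $(3,2)$, $(4,2)$ or $(3,3)$, even when buyers may use different cutoffs. In these cases it has no other equilibrium. In all remaining cases its unique symmetric equilibrium has a randomized middle phase, which is found explicitly. For fixed $r$, its number of asymmetric equilibria grows at least linearly in $m$. The failure of cutoff rules persists for large finite $N$ and small fees.

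**Keywords:** Best choice problem, several criteria, Nash equilibrium, cutoff rule, asymptotic analysis

**PACS Classification:** 89.65.Gh, 02.50.Le

## 1. Introduction

The classical best choice problem is solved by a cutoff rule: let a fixed fraction of the objects pass, then take the first one that is best so far. Gnedin [6] solved the extension in which an object counts as a success if it is best in at least one of $r$ independent rankings. The asymptotic answer is again a cutoff, at the fraction $r^{-1/(r-1)}$. Dependent rankings were treated by Ferguson [4], and the related goal of Pareto optimality most recently by Cristi, Kong & Zhang [2].

Competition has mostly been studied with a single ranking. Presman & Sonin [12] proved existence and uniqueness of the Nash equilibrium in a game version of the classical problem, and two-person versions were analyzed by Sakaguchi [15] and Fushimi [5]. Employers who watch a common stream of applicants appear in Immorlica et al. [8], Karlin & Lei [9] and Ezra et al. [3].

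Kyshakevych, Prykarpatsky, Blackmore & Tverdokhlib [11] combined the two features. In their market, buyers inspect a bank's share packages one at a time, each in his own order, and can only compare the packages they have seen. A buyer is rewarded for choosing a best package before a rival does, and pays a fee for each refusal. For two buyers and one or two rankings, these authors suppose that the rival uses a cutoff and derive transcendental equations for it. They leave more buyers and more rankings for future work.

We ask a question that comes before the computation of a cutoff: *for which numbers of buyers and rankings can cutoff rules form an equilibrium at all?* We have not found it raised in the literature. We answer it for the fee-free limit of a large portfolio with $m\ge2$ buyers and $r\ge2$ rankings. The pairs $(m,r)$ are exactly those in

$$
\mathcal L=\{(2,r):r\ge2\}\cup\{(3,2),\,(4,2),\,(3,3)\}\tag{1.1}
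$$

(Theorem 4.3). For every other pair, the unique symmetric equilibrium first rejects, then randomizes, and finally accepts (Theorem 3.4). With many buyers there are also many asymmetric equilibria, in which a minority starts later and earns strictly more (Theorem 4.4). Theorem 4.5 gives the consequences for finite portfolios and positive fees.

The indifference relation in our randomized phase is the one known from the many-player silent duel; see Sakaguchi [14], Henig & O'Neill [7], Presman & Sonin [13] and Alpern & Howard [1]. A duelist may fire at any moment, whereas a buyer must wait for a suitable package. The two games behave differently: with identical players and no consolation prize, the duel has only one equilibrium [7].

## 2. Elements of Optimal Stopping Theory

Fix an integer $r\ge2$ and put

$$
\varphi(x)=\frac{1-x^{r-1}}{r-1}=\int_x^1s^{r-2}\,ds\le1-x,\qquad t_r=r^{-1/(r-1)}.
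$$

Thus $r\varphi(t_r)=1$ and $t_2=1/2$. An observer is offered *candidates* at the points of a Poisson process on $(0,1]$ of intensity $r\,dt/t$, and may accept one. Section 3.2 connects this with the market.

**Definition 2.1.** A *rule* is a measurable function $a:(0,1]\to[0,1]$ with $\int_0^1a(t)\,dt/t<\infty$. It accepts a candidate at time $t$ with probability $a(t)$. Rules equal almost everywhere are identified. The *cutoff rule* $z\in(0,1]$ is the indicator of $[z,1]$.

A divergent integral would mean stopping at time $0$, which earns nothing. To a rule we attach the functions

$$
R(t)=\exp\Big(-r\int_0^t\frac{a(s)}s\,ds\Big),\quad F(t)=\int_0^taR\,ds,\quad U=1-F,\quad y=\frac{tR}{U},\quad h=ay.
$$

Here $R(t)$ is the probability of not having stopped by time $t$. In the market, $F(t)$ will be the probability of having chosen the best package of one specified ranking. Since $(U-R)'=aR(r/t-1)\ge0$, we have $U\ge R>0$ and $0<y(t)\le t$. Almost everywhere,

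$$
tU'=-hU,\qquad ty'=y-h(r-y).\tag{2.1}
$$

If $a=1$ on $[s,t]$, then $y$ is strictly decreasing there, and with $\eta=y(s)$,

$$
\frac{U(t)}{U(s)}=1-\eta\varphi(s/t),\qquad y(t)=\frac{\eta\,(s/t)^{r-1}}{1-\eta\varphi(s/t)}.\tag{2.2}
$$

Every rule satisfies $ty'\ge y-y(r-y)$. Comparison with (2.2) therefore gives, for every rule,

$$
y(t)\ge\frac{\eta\,(s/t)^{r-1}}{1-\eta\varphi(s/t)}\qquad(t\ge s,\ \ 0\le\eta\le y(s)).\tag{2.3}
$$

**Definition 2.2.** A *profit function* is a function $g(t)=tS(t)$, where $S:[0,1]\to(0,1]$ is Lipschitz and nonincreasing. Accepting at time $t$ earns $g(t)$, so the payoff of a rule is

$$
\pi(a)=\int_0^1\frac rt\,aRg\,dt=r\int_0^1S\,dF.
$$

Let $V$ be the unique solution on $(0,1]$ of

$$
tV'=-r(g-V)^+,\qquad V(1)=0.\tag{2.4}
$$

It is continuously differentiable, nonincreasing, and positive on $(0,1)$. Hence $g<V$ near $0$ and $g>V$ near $1$. Up to the first zero of $g-V$, the function $V$ equals a constant $v>0$.

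We also need the payoff of the cutoff rule $s$,

$$
J(s)=rs^r\int_s^1g(t)\,t^{-r-1}dt\le r\varphi(s)\,g(s).\tag{2.5}
$$

It satisfies $tJ'=-r(g-J)$, and consequently

$$
\frac{g(t)-J(t)}{t^r}-\frac{g(s)-J(s)}{s^r}=\int_s^tu^{-r}\,dg(u).\tag{2.6}
$$

In particular, the inequality $J\le g$ propagates forward across any interval on which $g$ is nondecreasing, and so does $J<g$. The equality $J=g$ propagates in both directions across an interval on which $g$ is constant.

The next two lemmas are the usual verification argument of dynamic programming.

**Lemma 2.3.** *The largest payoff is $v$. A rule is optimal if and only if, almost everywhere, $a=1$ on $\{g>V\}$ and $a=0$ on $\{g<V\}$. If $e$ is the last zero of $g-V$, then $J(e)=g(e)$ and $e\le t_r$. If the cutoff rule $z$ is optimal, then $z\le t_r$, $g(z)=V(z)=v$, $g\le v$ on $(0,z]$, and $V=J\le g$ on $[z,1]$.*

**Proof.** Integrating $(RV)'$ gives

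$$
v-\pi(a)=\int_0^1\frac rt\,R\,\big[(g-V)^+-a(g-V)\big]\,dt,
$$

which proves the first two assertions. On any terminal interval where $g\ge V$, the functions $V$ and $J$ solve the same equation and so coincide. Thus $J(e)=g(e)$, and (2.5) gives $e\le t_r$. If the cutoff $z$ is optimal, then by continuity $g\le V$ on $(0,z]$ and $g\ge V$ on $[z,1]$. The remaining assertions follow. ∎

**Lemma 2.4.** *Suppose that $J(z)=g(z)$ and $J\le g$ on $[z,1]$. Let the rule $a$ vanish on $(0,z)$ and equal $1$ at those points of $[z,1]$ where $J<g$. Then $\pi(a)=g(z)$. If also $g\le g(z)$ on $(0,z]$, then $a$ is optimal.*

**Proof.** On $[z,1]$ we have $t(RJ)'=-rR(aJ+g-J)=-raRg$, whence $\pi(a)=J(z)$. Under the additional hypothesis, the function equal to $g(z)$ on $(0,z]$ and to $J$ on $[z,1]$ solves (2.4). Hence $v=g(z)$. ∎

Finally, we introduce the rules that will replace cutoffs. Let $p\ge2$ be an integer, let $1/p<b<1$, and put

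$$
\gamma=1+\frac1p,\qquad Y(t)=\frac{r-(r-\gamma)(t/b)^\gamma}{p+1}.\tag{2.7}
$$

The function $Y$ is strictly decreasing and $Y(b)=1/p$. So $Y(z)=z$ has exactly one root, which lies in $(1/p,b)$.

**Definition 2.5.** The *three-phase rule* $\sigma_{p,b}$ equals $0$ on $(0,z)$, $1/(pY)$ on $[z,b]$, and $1$ on $[b,1]$.

Since $tY'=Y-(r-Y)/p$, equation (2.1) shows that this rule satisfies

$$
y=Y,\qquad h=1/p,\qquad tU^p=z\qquad\text{on }[z,b].\tag{2.8}
$$

After $b$, the function $h=y$ decreases from $1/p$.

## 3. The Market Model with a Common Strategy

### 3.1. Model description

A portfolio of $N$ packages carries $r\ge2$ independent, uniformly random rankings. A package is a *leader* if it is best in at least one ranking. Each of $m\ge2$ buyers inspects one package per step, in his own independent, uniformly random order. We write $n=m-1$.

A buyer sees only the relative ranks of the packages he has inspected. He may choose the current package and stop, or refuse it for good. He does not observe his rivals, and their choices do not alter his list. He earns $1$ if he chooses a leader that no rival has chosen at the same or an earlier step, and $0$ otherwise.

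A refusal at step $\ell$ costs a possibly random fee between $0$ and $\alpha\ell/N^2$. The total fee is therefore at most $\alpha$. Until Section 4.3 we take $\alpha=0$.

The current package is a *candidate* if it is best so far in at least one ranking. A *cutoff strategy* refuses a prescribed number of packages and then takes the first candidate. For $m=r=2$, the goal and the candidates are those of [11, Section 4.1]. We do not use the formulas derived there.

### 3.2. Associated Markov process

As $N\to\infty$, a buyer's candidate times, divided by $N$, approach the Poisson process of Section 2. This leads to the following game.

**Definition 3.1.** In the *limiting game* $\Gamma(m,r)$, buyer $i$ selects a rule $a_i$ and receives the payoff $\pi_i$ associated with the profit function

$$
g_i(t)=tS_i(t),\qquad S_i=\prod_{j\ne i}U_j.
$$

An *equilibrium* is a profile in which every $a_i$ is optimal for $g_i$. It is *symmetric* if all the rules coincide.

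The objects of Section 2 now carry the buyer's index. By (2.1),

$$
tg_i'/g_i=1-\sum_{j\ne i}h_j.\tag{3.1}
$$

If all rivals accept every candidate on $[s,1]$, then (2.2) and the substitution $x=\varphi(s/t)$ give

$$
\frac{J_i(s)}{g_i(s)}=r\int_0^{\varphi(s)}\prod_{j\ne i}\big(1-y_j(s)x\big)\,dx.\tag{3.2}
$$

Call a sequence of strategies in the finite markets *regular* if it is of one of two kinds:

- It accepts a candidate at step $\ell$ with probability $a(\ell/N)$, for a fixed piecewise continuous rule $a$ vanishing near $0$.
- It consists of cutoff strategies whose cutoffs, divided by $N$, tend to some $z\in[0,1]$. For $z=0$ we set $F\equiv0$.

**Lemma 3.2.** *Let the rivals of buyer $i$ use regular sequences. Then his largest expected reward, over all randomized and history-dependent strategies, tends to $v_i$. If he too uses a regular sequence, his expected reward tends to $r\int S_i\,dF_i$.*

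**Proof.** First consider a buyer $j$ who refuses everything up to step $\delta N$, for some $\delta>0$. For fixed $K$, the $r$ lists of the top $K$ packages are pairwise disjoint with probability tending to $1$. Condition on any rankings with this property. The positions of these $rK$ packages in $j$'s order, divided by $N$, converge to independent uniform variables, at a rate that does not depend on the rankings. Outside an event of probability at most $r(1-\delta)^K+o(1)$, each list has a member arriving before $\delta N$. These positions then determine all later candidates.

Let $N\to\infty$ and then $K\to\infty$. For each ranking independently, its best package arrives at a uniform time $s$, the preceding record arrives uniformly on $(0,s)$, and so on. Its record times thus form a Poisson process of intensity $dt/t$. Given $s$, the earlier ones form such a process on $(0,s)$. Therefore, conditionally on the rankings, buyer $j$ chooses a specified leader by step $tN$ with probability

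$$
\int_0^ta_jR_j\,ds+o(1)=F_j(t)+o(1).
$$

The error is uniform over rankings in an event of probability $1-o(1)$. It is also uniform in $t$, by monotonicity and the continuity of $F_j$.

The same conclusion holds for a cutoff $o(N)$. For each $\delta>0$ such a buyer stops before $\delta N$ with probability $1-o(1)$, while the specified leader arrives that early with probability at most $\delta$.

Given the rankings, the buyers act independently. This proves the last assertion of the lemma. It also shows that, uniformly over all strategies of buyer $i$, his expected reward is

$$
E\big[S_i(\tau/N);\ \text{the package chosen at step }\tau\text{ is a leader}\big]+o(1).
$$

In this one-person problem the vectors of relative ranks at different steps are independent. Step $\ell$ is a record in exactly one ranking with probability $r/\ell+O(\ell^{-2})$, and the package is then a leader with probability $\ell/N$. Records in several rankings have probability $O(\ell^{-2})$. The continuation values therefore satisfy

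$$
W_{\ell-1}=W_\ell+\frac r\ell\big(g_i(\ell/N)-W_\ell\big)^++O(\ell^{-2}),\qquad W_N=0.
$$

This is Euler's scheme for (2.4), which converges uniformly on each $[\delta,1]$. Stopping before $\delta N$ contributes at most $r\delta$. Letting $\delta\to0$ gives $W_0\to v_i$. ∎

### 3.3. Structural analysis of the model

For $\eta,s\in[0,1]$ put

$$
\Psi(\eta,s)=r\int_0^{\varphi(s)}(1-\eta x)^n\,dx,\qquad\Theta(m,r)=\Psi(1/n,1/n).
$$

The function $\Psi$ is nonincreasing in $\eta$ and strictly decreasing in $s$. For $\eta>0$ it equals $\frac{r}{m\eta}\big[1-(1-\eta\varphi(s))^m\big]$.

**Lemma 3.3.** *We have $\Theta(m,r)<1$ if $(m,r)\in\mathcal L$, and $\Theta(m,r)>1$ otherwise.*

**Proof.** Both $(1-x/n)^n$ and $\varphi(1/n)$ increase with $n$, so $\Theta$ increases with $m$. Direct evaluation gives

$$
\Theta(2,r)=0,\qquad\Theta(4,2)=\frac{2080}{2187},\qquad\Theta(3,3)=\frac{1899}{2048},
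$$

$$
\Theta(5,2)=\frac{677283}{655360},\qquad\Theta(4,3)=\frac{62900}{59049},\qquad\Theta(3,4)=\frac{41671}{41472}.
$$

It remains to treat $\Theta(3,r)$ for $u=r-1\ge4$. From $(1-x/2)^2\ge1-x$ we obtain

$$
\Theta(3,r)\ge(1-2^{-u})\Big(1+\frac1u\Big)\Big(1-\frac1{2u}\Big).
$$

The right side exceeds $1$ exactly when $2^u>2u+3+2/(u-1)$, which holds for $u\ge4$. ∎

**Theorem 3.4.** *For all $m,r\ge2$, the game $\Gamma(m,r)$ has exactly one symmetric equilibrium.*

*(i) If $(m,r)\in\mathcal L$, it is the cutoff rule $z$, where $z$ is the unique root in $(0,1)$ of*

$$
mz=r\Big[1-\Big(1-\frac{z-z^r}{r-1}\Big)^m\Big].\tag{3.3}
$$

*(ii) Otherwise it is the three-phase rule $\sigma_{n,b}$, where*

$$
b^{r-1}=1-(r-1)\,n\Big[1-\Big(1-\frac{m}{rn}\Big)^{1/m}\Big].\tag{3.4}
$$

*In both cases each buyer's payoff equals the time $z$ at which he starts to accept.*

**Proof.** Consider a symmetric equilibrium. Put $\Delta=g-V$, and let $z$ be its first zero. Then $a=0$ before $z$, so $y(z)=z$. By (2.4) and (3.1),

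$$
t\Delta'=g\,(1-nh)+r\Delta^+.\tag{3.5}
$$

Where $\Delta<0$ we have $h=0$, and hence $\Delta'>0$. Therefore $\Delta\ge0$ on $[z,1]$.

Let $b$ be the left endpoint of a component of $\{\Delta>0\}$. On this component $a=1$. The right derivative of $\Delta$ at $b$ is nonnegative, so $ny(b)\le1$. Since $y$ decreases on the component, (3.5) shows that $\Delta$ increases throughout it. Thus $\{\Delta>0\}=(b,1]$ and $\Delta=0$ on $[z,b]$. Lemma 2.3 and (3.2) give

$$
\Psi(y(b),b)=1.\tag{3.6}
$$

If $b=z$, the rule is a cutoff with $z\le1/n$ and $\Psi(z,z)=1$. This is (3.3), and it forces $\Theta\le1$.

If $b>z$, then (3.5) gives $h=1/n$ on $[z,b]$, so $y\ge1/n$ there. It follows that $n\ge2$, $b>z\ge1/n$ and $y(b)=1/n$. Solving (2.1) backward from $b$ gives $y=Y$ with $p=n$, so the rule is $\sigma_{n,b}$. Now (3.6) is (3.4), and it forces $\Theta>1$. Lemma 3.3 and the monotonicity of $\Psi$ prove uniqueness.

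For existence, note that $\Psi(0,0)=r/(r-1)>1$ and $\Psi(\eta,1)=0$. If $\Theta<1$, equation (3.3) therefore has a root $z<1/n$, and we set $b=z$. If $\Theta>1$, then $n\ge2$ and (3.4) defines a number $b\in(1/n,1)$.

Let all buyers use the corresponding rule. Then $g(t)=t$ on $(0,z]$, $g=z$ on $[z,b]$ by (2.8), and $g$ is nondecreasing on $[b,1]$ by (3.1). Also $J(b)=g(b)$. By (2.6), $J=g$ on $[z,b]$ and $J\le g$ afterwards. Lemma 2.4 shows that the rule is optimal and earns $z$. ∎

### 3.4. Asymptotic analysis

Let $q_m=U(1)^m$ be the probability that nobody chooses a specified leader in the symmetric equilibrium.

**Proposition 3.5.** *Fix $r\ge2$ and let $m\to\infty$. In the symmetric equilibrium of $\Gamma(m,r)$,*

$$
z\sim\frac rm,\qquad b\to b_\infty=\Big[1+(r-1)\ln\Big(1-\frac1r\Big)\Big]^{1/(r-1)}>0,\qquad q_m\sim\frac{r-1}{m\,b_\infty}.
$$

*For fixed $t\in(0,b_\infty)$, the acceptance probability tends to $1/\big(r-(r-1)t/b_\infty\big)$.*

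**Proof.** The limits of $b$ and of the acceptance probability follow from (3.4) and (2.7). Summing the payoffs gives $mz=r(1-q_m)$. Comparing this with $Y(z)=z$, we find

$$
q_m=\Big(1-\frac m{rn}\Big)\Big(\frac zb\Big)^{m/n}.
$$

Since $1/n<z\le r/m$, we have $q_m\to0$ and $z^{1/n}\to1$. The remaining assertions follow. ∎

**Table 1.** The symmetric equilibrium for two rankings, rounded to three decimals.

| $m$ | 2 | 3 | 4 | 5 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|
| start of acceptance, $z$ | .430 | .364 | .309 | .265 | .157 | .019 | 0 |
| end of randomization, $b$ | none | none | none | .288 | .299 | .306 | $1-\ln2$ |

With two rankings and many buyers, the strategy is thus approximately as follows. Refuse the first fraction $2/m$ of the portfolio. Then accept candidates with a probability that rises from $1/2$ to $1$. Once the fraction $1-\ln2$ has been inspected, accept any candidate.

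The cutoff equation (3.3) has a root for every $m$, but outside $\mathcal L$ that root is misleading. For $r=2$ and $m\to\infty$, it makes $mz$ tend to the positive solution of $x=2(1-e^{-x})$. Each leader would then remain unsold with probability tending to $e^{-x}\approx0.203$. In the true symmetric equilibrium this probability tends to zero.

## 4. The Market Model with Individual Strategies

We now allow different buyers to use different rules.

### 4.1. Structural analysis of cutoff equilibria

One might hope to replace randomization by giving the buyers staggered cutoffs. The next lemma excludes this.

**Lemma 4.1.** *If an equilibrium of $\Gamma(m,r)$ consists of cutoff rules, then all the cutoffs are equal.*

**Proof.** Suppose that buyers 1 and 2 have cutoffs $z<w$, with no cutoff strictly between them. By Lemma 2.3, $w\le t_r$. Put

$$
\rho=\frac zw,\qquad A=\frac{v_1}{g_1(w)},\qquad B=1-\frac{J_1(w)}{g_1(w)}.
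$$

We bound $B$ from above using the interval $[w,1]$, and from below using $[z,w]$.

*Upper bound.* The measure $d\mu=rw^rt^{-r-1}g_2(t)\,dt/v_2$ is a probability measure on $[w,1]$. Its tails satisfy

$$
\mu((t,1])=(w/t)^r\,V_2(t)/v_2\le(w/t)^r.
$$

Hence

$$
\int\varphi(w/t)\,d\mu(t)\le\int_w^\infty(w/t)^{2r-1}\frac{dt}t=\frac1{2r-1}.
$$

Let $\eta=y_1(w)\le w$. From $g_1U_1=g_2U_2$, $v_2=g_2(w)$ and (2.2) we get

$$
B=\int\Big(1-\frac{1-w\varphi(w/t)}{1-\eta\varphi(w/t)}\Big)d\mu(t)\le\frac1{2r-1}\cdot\frac{w-\eta}{1-\eta/(r-1)}.
$$

Put $\theta=w/(r-1)$, so that $\theta\le1/2$. Then $\eta=w\rho^r/(1-\theta\rho+\theta\rho^r)$, and the last fraction above equals

$$
w\Big[1-\rho^r\,\frac{1-\theta}{1-\theta\rho}\Big].
$$

Since $\theta(1+\rho)\le1$, we have $(1-\theta)/(1-\theta\rho)\ge\rho$. Thus

$$
B\le\frac{w(1-\rho^{r+1})}{2r-1}.\tag{4.1}
$$

*Lower bound.* On $[z,w]$,

$$
g_1(t)=v_1\frac tz\prod_j\big(1-\eta_j\varphi(z/t)\big),\qquad\eta_j=y_j(z)\le z,\tag{4.2}
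$$

where $j$ runs over the rivals of buyer 1 with cutoff at most $z$. We have $g_1\ge V_1$ after $z$, with equality at $z$, and $V_1'(z)=0$. So the right derivative of $g_1$ at $z$ is nonnegative, which means $\sum_j\eta_j\le1$.

Expanding (4.2) writes $g_1$ as a combination, with nonnegative coefficients, of $t$ and of nonpositive powers of $t$. Therefore $g_1'$ is nondecreasing, nonnegative and concave on $[z,w]$. In particular, $g_1'(t)/(t-z)$ is nonincreasing. The mean of $t$ under the normalized measure $dg_1$ is thus at most its mean under the density proportional to $t-z$, namely $(z+2w)/3$. By (2.6) and Jensen's inequality,

$$
B=\frac1{g_1(w)}\int_z^w(w/t)^r\,dg_1(t)\ge\Big(\frac3{2+\rho}\Big)^r(1-A)\ge1-A.\tag{4.3}
$$

Moreover, $v_1=g_1(z)=g_2(z)\le v_2=g_1(w)U_1(w)$. Hence $1-A\ge F_1(w)=w\rho\varphi(\rho)$, and

$$
B\ge\Big(\frac3{2+\rho}\Big)^r w\rho\,\varphi(\rho).\tag{4.4}
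$$

*Comparison.* Each of the following four cases contradicts (4.1).

1. Let $r\ge3$ and $\rho\ge1/2$. Then
$$\rho\Big(\frac3{2+\rho}\Big)^r\ge\frac{27\rho}{(2+\rho)^3}\ge\frac{108}{125}>\frac{r+1}{2r-1}.$$
Also $\varphi(\rho)\ge\int_\rho^1s^r\,ds=(1-\rho^{r+1})/(r+1)$. Now apply (4.4).

2. Let $r\ge3$ and $\rho<1/2$. At $t=w$ the product in (4.2) is at least $1-\varphi(\rho)\ge(1+\rho^2)/2$. So $A\le2\rho/(1+\rho^2)\le4/5$, and (4.3) gives $B\ge1/5>w/(2r-1)$.

3. Let $r=2$ and $\rho\ge1/3$. By (4.4) it suffices to show that $27\rho>(2+\rho)^2(1+\rho+\rho^2)$. The difference of the two sides is concave, positive at $1/3$ and zero at $1$. So it is positive on $[1/3,1)$.

4. Let $r=2$ and $\rho<1/3$. Since $\eta_j\le1/2$, concavity of the logarithm gives $1-\eta_j\varphi\ge(1-\varphi/2)^{2\eta_j}$. At $t=w$ the product in (4.2) is therefore at least $(1+\rho)^2/4$. So $A\le4\rho/(1+\rho)^2\le3/4$, and $B\ge1/4>w/3$. ∎

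**Lemma 4.2.** *If $(m,r)\in\mathcal L$, then every equilibrium of $\Gamma(m,r)$ consists of cutoff rules.*

**Proof.** Let $z_i$ and $e_i$ be the first and last zeros of $g_i-V_i$. By Lemma 2.3 it suffices to prove that $z_i=e_i$ for every $i$. If $z_i<e_i$, then $g_i(z_i)=v_i\ge g_i(e_i)$. By (3.1),

$$
\sum_{j\ne i}h_j\ge1\quad\text{on a subset of }(z_i,e_i)\text{ of positive measure}.\tag{4.5}
$$

Choose $i$ for which $e=e_i$ is largest, so that everyone accepts on $(e,1]$. Suppose that $z_i<e$, and take a point $s$ satisfying (4.5). Since $h_j(s)\le y_j(s)\le s$, we have $s\ge1/n$. Choose numbers $\eta_j\in[0,y_j(s)]$, $j\ne i$, with sum $1$. On $[s,1]$ put

$$
\tilde g(t)=t\prod_{j\ne i}\big(1-\eta_j\varphi(s/t)\big),
$$

and define $\tilde J$ from $\tilde g$ as in (2.5). Let $\tilde y_j$ be the right side of (2.3) with $\eta=\eta_j$. These functions are nonincreasing, so $t\tilde g'/\tilde g=1-\sum_j\tilde y_j\ge0$.

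By (3.2), the inequality of arithmetic and geometric means, and Lemma 3.3,

$$
\tilde J(s)/\tilde g(s)\le\Psi(1/n,s)\le\Theta(m,r)<1.
$$

Hence $\tilde J(e)<\tilde g(e)$ by (2.6). But $y_j(e)\ge\tilde y_j(e)$, so (3.2) yields

$$
1=J_i(e)/g_i(e)\le\tilde J(e)/\tilde g(e)<1.
$$

This contradiction shows that $z_i=e$.

Buyer $i$ therefore refuses everything before $e$. For any other buyer, the sum in (4.5) is then zero if $m=2$, and less than $(m-2)t_r$ if $m\ge3$. Since $(m-2)t_r\le1$ on $\mathcal L$, condition (4.5) cannot hold for him either. ∎

Lemmas 4.1 and 4.2, together with Theorem 3.4, answer the question of the introduction.

**Theorem 4.3.** *Let $m,r\ge2$. The game $\Gamma(m,r)$ has an equilibrium in cutoff rules, equal or not, if and only if $m=2$ or $(m,r)\in\{(3,2),(4,2),(3,3)\}$. In these cases the common cutoff (3.3) is its only equilibrium.*

### 4.2. Equilibria with early and late buyers

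We shall use the Poincaré–Miranda theorem [10] in the following form. Take two continuous real functions on a rectangle. Suppose that the first is nonnegative on the left side and nonpositive on the right side, and that the second is nonnegative on the bottom and nonpositive on the top. Then they have a common zero.

**Theorem 4.4.** *For each $r\ge2$ there are constants $\delta,c>0$ with the following property. For all integers $m$ and $k$ with $1\le k\le\delta m$, the game $\Gamma(m,r)$ has an equilibrium in which $m-k$ early buyers use one rule and earn $v_E$, while $k$ late buyers use a rule that starts strictly later and earn*

$$
v_L\ge(1+c/k)\,v_E.
$$

*In particular, there are at least $\lfloor\delta m\rfloor$ asymmetric equilibria that remain distinct after relabeling the buyers.*

**Proof.** Put $p=m-k-1$. Taking $\delta$ small makes $k/p$ small and $p$ large, and we assume $p\ge10$. The positive constants $c_1,c_2,\dots$ depend only on $r$, as does the constant $\kappa\in(0,1/6]$ chosen in Step 2.

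*Step 1: a two-parameter family of profiles.* Let

$$
\kappa/k\le w\le t_r,\qquad 1/64\le\rho\le1-1/p,\qquad b=\rho w.
$$

For small $\delta$ we have $b>1/p$. The early buyers use $\sigma_{p,b}$, which starts at some $z\in(1/p,b)$.

On $[b,1]$ put $\Lambda=(p+1)y_E$, a decreasing function. By (2.2),

$$
\Lambda(w)\le\frac{(p+1)\rho}{p-1+\rho}\le1,\qquad\Lambda(t)\le\frac{10}9\Big(\frac wt\Big)^{r-1}\quad(t\ge w).\tag{4.6}
$$

The late buyers refuse everything before $w$. Afterwards their rule is $a_L=h_L/y_L$, where $y_L$ solves (2.1) with $y_L(w)=w$ and

$$
h_L=\min\Big\{y_L,\ \frac{1-\Lambda}{k-1}\Big\}\qquad(h_L=y_L\text{ if }k=1).\tag{4.7}
$$

This differential equation is locally Lipschitz. Its solution stays in $(0,t]$ and depends continuously on $(w,\rho)$. The two profit functions are

$$
g_E=tU_E^pU_L^k,\qquad g_L=tU_E^{p+1}U_L^{k-1}.
$$

On $[w,1]$ we have $tg_L'/g_L=1-\Lambda-(k-1)h_L\ge0$, with equality wherever $a_L<1$. Once $(k-1)y_L+\Lambda\le1$, we have $a_L=1$, and the inequality persists because $y_L$ and $\Lambda$ then decrease. So within $[w,1]$, we have $a_L<1$ only on an initial interval, on which $g_L$ is constant.

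The function $g_E$ equals $t$ on $(0,z]$, equals $z$ on $[z,b]$, and is nondecreasing on $[b,w]$.

On $[w,1]$ define the measure

$$
d\nu=\frac{g_L(t)}{g_L(w)}\,rw^rt^{-r-1}dt.
$$

Its total mass is $M=J_L(w)/g_L(w)\le r\varphi(w)\le2$. Put

$$
I=\frac1{g_E(w)}\int_b^w(w/t)^r\,dg_E(t),\qquad D=\int_w^1\Big(1-\frac{U_L(t)U_E(w)}{U_E(t)}\Big)d\nu(t).
$$

The quantities $M$, $I$ and $D$ are continuous in $(w,\rho)$. Since $g_EU_E=g_LU_L$, we have $D=M-J_E(w)/g_E(w)$. By (2.6), the equations $M=1$ and $I=D$ imply

$$
J_L(w)=g_L(w),\qquad J_E(b)=g_E(b).\tag{4.8}
$$

*Step 2: the sign of $M-1$.* At $w=t_r$ we have $M\le1$.

At $w=\kappa/k$, (4.6) gives $\Lambda(2w)\le2/3$, while $(k-1)y_L(2w)\le2\kappa\le1/3$. Thus $a_L=1$ after $2w$. It follows that $F_L(1)\le3w$ and $U_L^{k-1}\ge1-3\kappa$. Since $y_E(w)\le1/(p+1)$,

$$
M\ge(1-3\kappa)\,r\int_0^{\varphi(\kappa)}\Big(1-\frac x{p+1}\Big)^{p+1}dx.
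$$

As $\kappa\to0$ and $p\to\infty$, the right side tends to $r(1-e^{-1/(r-1)})>1$. Fix $\kappa$ so that it exceeds $1$ for all large $p$.

*Step 3: the sign of $I-D$.* We first bound $D$ from below on the whole rectangle. Let $\lambda=t_r^{-1/3}$, so that $\lambda^3w\le1$. On $[\lambda w,\lambda^2w]$, (4.6) gives $\Lambda\le\frac{10}9r^{-1/3}<\frac9{10}$, and (2.3) gives $y_L\ge w/r$. By (4.7), $h_L\ge\kappa/(rk)$ on this interval. Hence $F_L\ge c_1/k$ after $\lambda^2w$.

Since $g_L$ is nondecreasing on $[w,1]$,

$$
\nu([\lambda^2w,\lambda^3w])\ge\lambda^{-2r}-\lambda^{-3r}.
$$

Also $U_E(w)/U_E(t)\le1+1/p$, so the integrand of $D$ is at least $F_L-1/p$. For small $\delta$ we conclude that

$$
D\ge c_2/k-2/p\ge c_3/k.\tag{4.9}
$$

On the other hand,

$$
I\le\rho^{-r}\big(1-z/g_E(w)\big),\qquad g_E(w)\le z/\rho.\tag{4.10}
$$

At $\rho=1-1/p$ this gives $I\le2^r/p$, which is less than $D$ for small $\delta$.

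At $\rho=1/64$ we have $g_E(w)\le64z$ and $g_E(4b)\ge4z\big(1-\frac3{4p}\big)^p\ge\frac{25}{16}z$. Integrating over $[b,4b]$ alone,

$$
I\ge16^r\cdot\frac9{16}\cdot\frac1{64}\ge\frac94>M\ge D.
$$

By the Poincaré–Miranda theorem, some $(w,\rho)$ satisfies $M=1$ and $I=D$. We fix it, so that (4.8) holds.

*Step 4: the late rule is optimal and earns more.* By (4.8) and (2.6), $J_L\le g_L$ on $[w,1]$, with equality wherever $a_L<1$. By Lemma 2.4, the late rule earns $g_L(w)=wU_E(w)^{p+1}$. The same payoff equals

$$
r\int_w^1U_E^{p+1}U_L^{k-1}\,dF_L\le\frac rk\,U_E(w)^{p+1}.
$$

Thus $w\le r/k$. Since $h_E\le1/p$ and $z>1/p$, we obtain

$$
U_E(w)\ge(z/w)^{1/p}\ge\big(k/(rp)\big)^{1/p}.
$$

From $I=D$, (4.9) and (4.10) we get $\ln(g_E(w)/z)\ge c_4/k$. As $g_L(w)=g_E(w)U_E(w)$, it follows that for small $\delta$,

$$
\ln\frac{g_L(w)}z\ge\frac1k\Big(c_4-\frac kp\ln\frac{rp}k\Big)\ge\frac{c_4}{2k}.\tag{4.11}
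$$

On $(0,b]$ we have $g_L\le g_E\le z<g_L(w)$. On $[b,w]$ the function $tg_L'/g_L=1-\Lambda$ increases, so $g_L$ is largest at an endpoint. Hence $g_L\le g_L(w)$ on $(0,w]$. By Lemma 2.4 the late rule is optimal, and $v_L=g_L(w)$.

*Step 5: the early rule is optimal.* By (4.8) and (2.6), $J_E=g_E$ on $[z,b]$. To apply Lemma 2.4 we must show that $J_E\le g_E$ on $[b,1]$.

By (2.3), $y_L\ge y_E$ on $[w,1]$. Let $s$ be the first point of $[w,1]$ at which $(p+k)y_E\le1$, or $s=1$ if there is none. For $k=1$, (4.6) gives $s=w$. By (4.7), $h_L<y_E$ on $[w,s)$ and $h_L\ge y_E$ on $(s,1]$. On $[w,1]$,

$$
tg_E'/g_E=tg_L'/g_L+y_E-h_L.
$$

Thus $g_E$ is nondecreasing on $[b,s]$, and (2.6) gives $J_E\le g_E$ there. On $[s,1]$ the ratio $g_E/g_L$ is nonincreasing, so (2.5) gives $J_E/g_E\le J_L/g_L\le1$.

The early rule is therefore optimal, and $v_E=z$. Inequality (4.11) completes the proof, with $c=c_4/2$. ∎

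### 4.3. Asymptotic analysis of the finite market

A profile in the finite market is an *$\varepsilon$-equilibrium* if no buyer can gain more than $\varepsilon$, net of fees, by any randomized and history-dependent deviation.

**Theorem 4.5.** *Let $m,r\ge2$.*

*(i) Let $\alpha=0$. Take one of the equilibria constructed in Theorems 3.4 and 4.4, and let buyer $i$ accept a candidate at step $\ell$ with probability $a_i(\ell/N)$. This profile is an $\varepsilon_N$-equilibrium, where $\varepsilon_N\to0$ as $N\to\infty$.*

*(ii) If $(m,r)\notin\mathcal L$, there is $\varepsilon>0$ such that, for all sufficiently large $N$ and all $\alpha\le\varepsilon$, no profile of cutoff strategies is an $\varepsilon$-equilibrium.*

*(iii) For every $\alpha\ge0$ there is $m_0(r,\alpha)$ such that, for each $m\ge m_0$ and all sufficiently large $N$, no common cutoff strategy is a $(1/m)$-equilibrium.*

**Proof.** Part (i) follows from Lemma 3.2.

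If (ii) fails, there is a sequence of cutoff $\varepsilon_N$-equilibria with $N\to\infty$ and $\alpha_N,\varepsilon_N\to0$. Pass to a subsequence along which the cutoffs, divided by $N$, converge. By Lemma 3.2, each limiting payoff equals $v_i>0$. The limiting cutoffs are therefore positive and form an equilibrium of $\Gamma(m,r)$. This contradicts Theorem 4.3.

For (iii), it suffices to consider a sequence of common cutoffs whose ratio to $N$ tends to some $z\in[0,1]$. There are at most $r$ leaders, so each buyer earns at most $r/m$. Let one buyer deviate to the cutoff $sN$, where $0<s\le1/2$. By Lemma 3.2 and (2.5), his limiting reward is at least $\frac34sS(2s)$. His expected fee is asymptotically at most

$$
\alpha\int_0^1t\min\{1,(s/t)^2\}\,dt=\alpha s^2\Big(\frac12+\ln\frac1s\Big).
$$

If $z\ge8r/m$, take $s=4r/m$. Then $S(2s)=1$, and the net payoff is at least $3r/m-O(m^{-2}\ln m)$.

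If $z<8r/m$, then $S\ge(1-8r/m)^{m-1}\ge e^{-9r}$ for large $m$. A small $s$ depending only on $r$ and $\alpha$ then gives a net payoff bounded below by a positive constant.

In both cases the limiting gain exceeds $1/m$ once $m$ is large. ∎

## 5. Concluding Remarks

The reason for the failure of cutoffs can be read from (2.1) and (3.1). A common cutoff $z$ is stable only if the profit from accepting does not fall just after $z$, which requires $(m-1)z\le1$. In a symmetric equilibrium $z$ is also each buyer's payoff. With a single ranking the payoffs sum to at most $1$, so the inequality is automatic. With $r$ rankings they may sum to nearly $r$, and the inequality survives only on the list (1.1). The case of two buyers studied in [11] belongs to that list, but with two rankings the cutoff form is already lost at five buyers.

Our uniqueness statements concern the fee-free limiting game. In a finite market the buyers see overlapping samples of the same rankings, so history-dependent strategies can be correlated, and we have not classified such equilibria. Nor have we found all equilibria of $\Gamma(m,r)$ outside $\mathcal L$, or the least $m$ at which an asymmetric one appears. For a fixed positive fee, Theorem 4.5 excludes a common cutoff when there are many buyers, but the exact analogue of the list (1.1) remains to be determined.
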